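# Dynamic Watermarking with No Trusted Sensor or Actuator: Active Defense of Saturated Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking lets a control system use sensors that it does not trust, but only because it trusts an actuator to inject the watermark. If all the sensors and actuators are compromised, the actuators can add a prearranged signal and the sensors can subtract its effect.

This paper shows that actuator saturation can take the place of the trusted actuator. We consider an exactly known, stable, linear Gaussian plant with known saturation limits and no redundant inputs. Only the controller is honest. The devices see the commands and measurements and may collude arbitrarily, with one restriction: for a fixed, plant-dependent number of steps, the sensors learn about a command only through the plant. The controller replaces an arbitrarily small fraction of its commands by random full-scale pulses and checks finitely many time averages. We prove that an attack which passes these checks acts locally, up to an error of zero power, as a symmetry of the noise-whitened impulse response. This holds on the inputs and on all output directions that the inputs excite. Conversely, no controller can detect a symmetry.

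Hence the plant can be secured, up to an unavoidable and rarely changing sign, if and only if its only symmetries are the two overall signs. This condition is generic. When it holds, undetected devices cannot make the true average quadratic cost differ from the reported one. We also give a finite-time guarantee with a polynomial rate.

## I. Introduction

The controller of a cyber-physical system never touches its plant. It sends commands to actuators and receives reports from sensors. These field devices are numerous, exposed and hard to audit, and they often share a supplier or a firmware. A secure network can authenticate them and control who talks to whom. It cannot make an actuator obey a command or a sensor tell the truth.

Satchidanandan and Kumar [1] showed how the plant itself can be used to check the sensors. An actuator adds a private random signal to its input and tests whether the reports respond to it correctly. For several classes of linear systems, they proved that sensors which pass the tests can distort the process noise only by a signal of zero power, whatever strategy they use. Their stated goal is security against malicious sensors *and actuators*, but their theorems take the actuators to be honest.

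We ask whether a guarantee of the same strength is possible when no sensor and no actuator is honest. Some separation between the devices is clearly needed, since sensors that see the commands immediately can simulate the plant. But separation alone appears useless. The actuators see the watermark and can signal it to the sensors through the plant. The two can also carry out a prearranged attack with no communication at all.

The resource that we use is saturation. When the controller commands an extreme input, the actuators cannot exceed it. For suitable sequences of extreme commands, obeying is already the most effective way of telling the sensors what was commanded. The reports must reflect the commands as clearly as honest reports would, so the devices have no margin left for an attack. Since they do not know when the next extreme command will come, they are constrained at ordinary times too.

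Our results concern exactly known, stable, linear Gaussian plants with known saturation limits and no redundant inputs. The devices observe nothing of the plant beyond its measured outputs. They may share unlimited randomness. The sensors may tell the actuators everything at once, and the actuators may tell the sensors everything after a fixed delay that depends on the plant. Under these assumptions we prove the following.

1. In the output directions that the inputs excite, the undetectable attacks are locally, and up to zero power, exactly the symmetries of the noise-whitened impulse response (Theorems 1 and 2).
2. Negating all inputs and all reports is always undetectable. The plant can be secured up to this sign if and only if it has no other symmetry (Theorem 3). In that case the true average quadratic cost equals the reported cost, and the watermark can be made arbitrarily cheap (Theorem 4).
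3. The condition holds generically for any numbers of sensors and actuators (Theorem 5). It fails for the perfectly observed first-order plant of [1]. It holds for the same plant, if its pole is nonzero, as soon as there is measurement noise.
4. Over $T$ steps, the undetected distortion energy is $O(T^{1-\gamma})$ with high probability, for some $\gamma>0$. The zero-power guarantee also survives a side channel that carries $o(T)$ bits (Theorem 6).

Section II reviews earlier work and Section III sets up the model. Section IV introduces the watermark and the symmetries. Section V proves the main theorem, and Section VI determines which plants can be secured. Section VII treats finite horizons, and Section VIII concludes.

## II. Prior Work

Private excitation was introduced by Mo and Sinopoli as a defense against replay attacks [2]. The zero-power guarantee against arbitrary sensor attacks is due to [1]. From that paper we take the notion of additive distortion power, the covariance test, and the use of martingale estimates for time averages. Later work treats general linear systems under a parametric attack model [3], finite-sample tests [4], non-Gaussian noise [5], and watermarks made of random packet drops [6]. The watermark-securable subspace of [7] allows some malicious actuators but relies on the honest ones. Das, Dey and Chatterjee [8] study malicious actuators when all the sensors are honest.

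Undetectable joint attacks on inputs and outputs are well known [9], [10]. Established remedies change the system, for example by altering its matrices [11] or by attaching secret time-varying dynamics [12]. The moving target of [12] addresses an intruder who reads both channels instantly, which our model excludes. We keep the plant unchanged and its model public. Saturation has been used to limit the states that an attacker can reach [13], whereas we use it for detection. Reversing the sign of the innovations is a known stealthy attack on remote estimation [14].

Several ideas come from other fields. Colluding devices simulate one channel from another by pre- and post-processing with shared randomness, which is Shannon's channel inclusion [15]. The use of separated untrusted parties goes back to multi-prover proofs [16]. Determining devices up to symmetry from extremal statistics is the principle of quantum self-testing [17], and a physical energy bound replaces trust in [18]. Our second test rests on the classical Bhattacharyya affinity [19].

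We know of no earlier zero-power guarantee for a linear stochastic system in which every sensor and every actuator may be malicious.

## III. Problem Formulation

The plant has $m$ inputs and $p$ outputs and obeys
$$y[t]=G(q^{-1})a[t]+H(q^{-1})w[t],\qquad t\ge0. \tag{1}$$
Here $a[t]$ is the input actually applied, $q^{-1}$ is the backward shift, the $w[t]$ are i.i.d. $\mathcal N(0,I_p)$, and all signals vanish for $t<0$. The model is known to all parties. We assume the following throughout.

- **A1 (Stability).** $G$ is strictly causal, $H$ and $H^{-1}$ are causal, and all three have absolutely summable impulse responses.
- **A2 (Saturation).** $a[t]\in U:=[-1,1]^m$, whether or not the actuators are honest. Signals are thus measured relative to the mid-range input and its response.
- **A3 (No redundant inputs).** No nonzero vector is annihilated by all the coefficients of $G$.

The form (1) covers stable ARMAX models with strictly minimum-phase noise polynomial. It also covers stable state-space models with nonsingular noise, either perfectly observed or written in steady-state innovations form.

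At time $t$ the sensors measure $y[t]$ and report $z[t]$. The controller then issues a command $u[t]\in U$, based on $z^t=(z[0],\dots,z[t])$ and its private randomness. Finally the actuators apply $a[t]$. The devices are *honest* if $z\equiv y$ and $a\equiv u$. An attack is *$L$-admissible* if
$$a[t]=f^a_t(\omega,y^t,u^t)\in U,\qquad z[t]=f^z_t(\omega,y^t,u^{t-L-1}). \tag{2}$$
The maps are arbitrary measurable functions. The shared randomness $\omega$ is independent of the noise and of the controller's randomness. Attacks in which the sensors never see the commands are $L$-admissible for every $L$.

Neither the delay nor the saturation can be dropped. Sensors that know $u^{t-1}$ can report $Gu+Hw'$ with simulated noise $w'$. If the commands stay a fixed distance inside the saturation limits, the actuators can add a small prearranged signal $\xi$ while the sensors subtract $G\xi$.

Define the *whitened impulse response* and the *reported noise* by
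$$F=H^{-1}G=\sum_{k\ge1}F_kq^{-k},\qquad \hat w=H^{-1}(z-Gu)=H^{-1}z-Fu.$$
Observing $y$ is equivalent to observing $r:=H^{-1}y=Fa+w$. The controller can compute $\hat w$, which equals $w$ when the devices are honest.

Let $V_j$ be the sum of the ranges of $F_1,\dots,F_j$, and let $V=\bigcup_jV_j$. Let $\Pi_j$ and $\Pi$ be the orthogonal projections onto these spaces. By A3 we can fix $n\ge1$ with
$$V_n=V,\qquad \bigcap_{k\le n}\ker F_k=\{0\}. \tag{3}$$

The attack $a=-u$, $z=-y$ can never be detected, so security must be understood up to a sign. Put
$$d^\pm[t]=\min_{\sigma=\pm1}\sum_{i=0}^1\Big(\|a[t+i]-\sigma u[t+i]\|^2+\|w[t+i]-\sigma\hat w[t+i]\|^2\Big).$$
One sign must serve two consecutive instants, so changes of sign count as distortion.

**Definition.** The plant is *securable* if there are an integer $L$, a controller, and a test based on the controller's data, with two properties. Honest devices pass the test almost surely. Under every $L$-admissible attack, $\frac1T\sum_{t<T}d^\pm[t]\to0$ almost surely on the event that the test is passed.

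## IV. Dynamic Watermarking at the Saturation Limits

Let $u^g[t]=g_t(z^t,u^{t-1})\in U$ be any nominal control policy, and fix $\varepsilon\in(0,1)$. The controller privately draws i.i.d. letters $e[t]$. A letter is the blank $*$ with probability $1-\varepsilon$, and otherwise it is a uniformly random corner of $U$. The command is
$$u[t]=\begin{cases}u^g[t],& e[t]=*,\\ e[t],&\text{otherwise.}\end{cases} \tag{4}$$

To see why this helps, consider one use of the scalar channel $r=a+w$ with command $u=\pm1$. Suppose that the actuator applies $\bar a\pm\Delta$ and that the sensor reports $Z(r)$, so that $\hat w=Z-u$. For honest devices, $\exp(-u\hat w-\frac12)$ has mean one. In general its mean, averaged over the two commands, is
$$E_{r\sim\mathcal N(\bar a,1)}\Big[e^{(1-\Delta^2)/2}\cosh\big(\Delta(r-\bar a)-Z(r)\big)\Big].$$
Saturation gives $|\Delta|\le1$, so both factors are at least one. The mean equals one only if $\Delta=\pm1$, $\bar a=0$ and $Z(r)=\Delta r$. The sensor does not know the command, so it must use the same rule when the command is nominal. A variance test then forces the actuator to apply $\Delta u$ in that case too.

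A sign remains free in this example. The corresponding freedom for a dynamical system is the following.

**Definition.** A *symmetry* is a sequence $(S_t,O_t)_{t\in\mathbb Z}$ of $m\times m$ signed permutation matrices $S_t$ and $p\times p$ orthogonal matrices $O_t$ such that
$$O_{t+k}F_k=F_kS_t\qquad\text{for all }t\in\mathbb Z,\ k\ge1. \tag{5}$$
The plant is *rigid* if its only symmetries are the constant sequences $(I,I)$ and $(-I,-I)$.

By (5), each $O_t$ preserves $V$ and so commutes with $\Pi$. Moreover, $O_t\Pi$ is determined by $S_{t-n},\dots,S_{t-1}$.

**Theorem 1.** *Let $(S_t,O_t)$ be a symmetry. Suppose that the devices apply $a[t]=S_tu[t]$ and report the sequence $z$ with $(H^{-1}z)[t]=O_t^\top r[t]$. Then the data of any controller have the same law as with honest devices. This remains true if the sensors first replace $(I-\Pi)r[t]$ by independent standard Gaussian noise in $V^\perp$.*

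*Proof.* By (5), $r[t]=O_t(Fu)[t]+w[t]$, so $\hat w[t]=O_t^\top w[t]$. This sequence is i.i.d. $\mathcal N(0,I)$ and independent of the controller's randomness, and $z=Gu+H\hat w$. The last claim follows from $(I-\Pi)r=(I-\Pi)w$. ∎

We therefore measure distortion from the nearest symmetry. For $N\ge1$ let
$$d_N[t]=\min_{\text{symmetries}}\ \sum_{i=0}^N\Big(\|a[t+i]-S_iu[t+i]\|^2+\|\Pi(w[t+i]-O_i\hat w[t+i])\|^2\Big). \tag{6}$$
The minimum is attained, because the tuples $(S_i,O_i\Pi)_{0\le i\le N}$ form a finite set.

**Definition.** The *additive distortion power* of order $N$ is $\limsup_{T\to\infty}\frac1T\sum_{t<T}d_N[t]$.

## V. Active Defense without Trusted Devices: MIMO Systems with Gaussian Noise

A *word* of length $\ell$ is a string $c=(c_0,\dots,c_{\ell-1})$ of letters. It is a *corner word* if it contains no blank. For a corner word define
$$\mu^c_j=\sum_{k=1}^jF_kc_{j-k},\qquad \Lambda^c(x_1,\dots,x_\ell)=\exp\Big(-\sum_{j=1}^\ell\big(\langle\mu^c_j,x_j\rangle+\tfrac12\|\mu^c_j\|^2\big)\Big).$$
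Given a window length $L$, the controller performs two tests.

1) **Controller Test 1.** Check that $\limsup_T\lambda_{\max}(\Sigma_T)\le1$, where
$$\Sigma_T=\frac1T\sum_{t=0}^{T+L-1}\hat w[t]\hat w[t]^\top.$$

2) **Controller Test 2.** For each corner word $c$ of length $\ell\le L$, check that $\limsup_TB_T(c)\le1$, where
$$B_T(c)=\frac{(2^m/\varepsilon)^\ell}{T}\sum_{\tau=0}^{T-1}\mathbf 1\{(e[\tau],\dots,e[\tau+\ell-1])=c\}\,\Lambda^c(\hat w[\tau+1],\dots,\hat w[\tau+\ell]).$$

Honest devices pass both tests almost surely, by the strong law for stationary, finitely dependent sequences.

**Theorem 2.** *Assume A1–A3 and let $N\ge1$. There is an $L$, depending only on $F$ and $N$, such that the following holds for the controller (4), for every $\varepsilon\in(0,1)$, every nominal policy and every $L$-admissible attack. Almost surely, if Tests 1 and 2 are passed, then*
$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}d_N[t]=0.$$

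The proof occupies the rest of this section. We first analyze a single window in which the tests nearly hold in expectation, and then pass to time averages.

### A. The window length

For $\rho\ge\max(n,N)$, a *partial symmetry of radius $\rho$* is a family $(S_i,O_i)_{|i|\le\rho}$ of signed permutations and orthogonal matrices that satisfies (5) whenever both indices lie in $[-\rho,\rho]$. Its *core* is $(S_i,O_i\Pi)_{0\le i\le N}$.

The possible cores form a finite set that decreases with $\rho$, so this set is eventually constant. By compactness and a diagonal argument, a core that occurs for every $\rho$ is the core of a symmetry. We can therefore fix $\rho$ so that every partial symmetry of radius $\rho$ has the core of a symmetry. Put
$$i_0=\rho+1,\qquad L=2\rho+n+1.$$

### B. Window strategies

We describe the behavior of the devices under all possible words on one probability space. Under a reference measure $P$, let $R_1,\dots,R_L$ be i.i.d. $\mathcal N(0,I_p)$ and independent of a $\sigma$-field $\mathcal G_0$. Let $\mathcal G_j=\sigma(\mathcal G_0,R_1,\dots,R_j)$. A *window strategy* consists of such a space together with:

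- $\mathcal G_j$-measurable reports $Z_j\in\mathbb R^p$, for $1\le j\le L$;
- $\mathcal G_i$-measurable vectors $u^c_i,a^c_i\in U$, for $0\le i<L$ and each word $c$ of length $L$. These depend on $c$ only through $c_0,\dots,c_i$, and $u_i^c=c_i$ whenever $c_i\ne*$.

We call a realization of the family $(u^c_i,a^c_i)$ a *table*. Shorter words are padded with blanks. The reports $Z_j$ do not depend on $c$, which expresses the restriction on the sensors.

Put
$$M^c_j=\sum_{k=1}^jF_ka^c_{j-k},\qquad \mu^c_j=\sum_{k=1}^jF_ku^c_{j-k},\qquad W^c_j=R_j-M^c_j,\qquad \hat W^c_j=Z_j-\mu^c_j.$$
For corner words, $\mu_j^c$ agrees with its earlier definition. For a bounded sequence $\xi$ with each $\xi_j$ measurable with respect to $\mathcal G_{j-1}$, let $P_\xi$ have density
$$D(\xi)=\exp\sum_j\big(\langle\xi_j,R_j\rangle-\tfrac12\|\xi_j\|^2\big)$$
with respect to $P$. Write $P^c=P_{M^c}$, with expectation $E^c$. Under $P^c$, the vector $W^c_j$ is $\mathcal N(0,I)$ and independent of $\mathcal G_{j-1}$. Thus $P^c$ describes the window when the word is $c$. Let $\pi(c)>0$ be the probability that the controller draws $c$.

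Let $K_j=F_1U+\dots+F_jU$, with $K_0=\{0\}$. This set is convex, is symmetric about the origin, spans $V_j$, and contains every $M^c_j$ and $\mu^c_j$. Its support function is
$$h_j(\psi)=\max_{x\in K_j}\langle\psi,x\rangle=\sum_{k\le j}\|F_k^\top\psi\|_1.$$
Fix an orthonormal basis $\theta_{j,1},\theta_{j,2},\dots$ of $V_j$ for which $(h_j(\theta_{j,1}),h_j(\theta_{j,2}),\dots)$ is lexicographically largest. Such a basis exists by compactness.

For $\delta\in(0,1)$, a window strategy is *$\delta$-passing* if
$$\sum_c\pi(c)\,E^c\big[\langle\theta_{j,i},\hat W^c_j\rangle^2\wedge\delta^{-1}\big]\le1+2\delta\qquad\text{for all }j\le L\text{ and all }i, \tag{7}$$
and if, for every corner word $c$ of length $\ell\le L$,
$$E^c\big[\Lambda^c(\hat W^c_1,\dots,\hat W^c_\ell)\wedge\delta^{-1}\big]\le1+2\delta. \tag{8}$$

### C. Negligible errors

In this section, $C<\infty$ and $\kappa\in(0,1]$ denote constants that depend only on $F$, $N$ and $\varepsilon$. They may change from line to line, and do so only finitely often. We write
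$$X\approx Y\quad\text{if}\quad P\big(\|X-Y\|>C\delta^\kappa\big)\le C\delta^\kappa.$$
We write $X\lesssim Y$, or $Y\gtrsim X$, if $(X-Y)_+\approx0$. The property $X\approx0$ is preserved by sums, by positive powers, and by multiplication by variables with bounded second moments. We need four further facts.

**(N1)** *The relation $\approx$ is unchanged if $P$ is replaced by $P_\xi$ with $\|\xi\|\le C$.* Indeed, $D(\xi)^2=D(2\xi)e^{\|\xi\|^2}$ and $D(\xi)^{-1}=D(-\xi)e^{\|\xi\|^2}$ have bounded means. The Cauchy–Schwarz inequality then gives $P_\xi(\mathcal E)\le CP(\mathcal E)^{1/2}$ and $P(\mathcal E)\le CP_\xi(\mathcal E)^{1/2}$ for every event $\mathcal E$. The next two facts hold under any of these measures.

**(N2)** *If $X,X'\ge0$, $X\approx X'$ and $EX'^2\le C$, then $E[X\wedge\delta^{-1}]\ge EX'-C\delta^\kappa$.* The variable $(X'-X\wedge\delta^{-1})_+$ is $\approx0$ and is at most $X'$. Its mean is therefore at most $C\delta^\kappa$, by Cauchy–Schwarz.

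**(N3)** *If $Y\ge0$, $Y\gtrsim1$ and $EY\le1+2\delta$, then $Y\approx1$.* This follows from $E|Y-1|=E(Y-1)+2E(1-Y)_+$ and Markov's inequality.

**(N4)** *Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\kappa$, with constants depending on the two functions.* This is the Łojasiewicz inequality [20, Cor. 2.6.7].

### D. The tests force an orthogonal change of coordinates

**Lemma 1.** *For every $\delta$-passing window strategy, there are $\mathcal G_{j-1}$-measurable orthogonal matrices $O_j$ with $O_jV_j=V_j$ such that, for all $j\le L$ and all words $c$,*
$$\Pi_jZ_j\approx\Pi_jO_j^\top R_j,\qquad M^c_j\approx O_j\mu^c_j. \tag{9}$$

*Proof.* We use induction on $j$. Suppose that (9) holds at all times before $j$. Write $h=h_j$, $\theta_i=\theta_{j,i}$ and $\lambda_i=h(\theta_i)>0$. We construct, one at a time, $\mathcal G_{j-1}$-measurable orthonormal vectors $\phi_i\in V_j$ with
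$$h(\phi_i)\approx\lambda_i,\qquad\langle\theta_i,Z_j\rangle\approx\langle\phi_i,R_j\rangle,\qquad\langle\theta_i,\mu^c_j\rangle\approx\langle\phi_i,M^c_j\rangle\ \text{ for all }c. \tag{10}$$
The matrix $O_j$ that sends each $\theta_i$ to $\phi_i$ and fixes $V_j^\perp$ then satisfies (9). Suppose that $\phi_1,\dots,\phi_{i-1}$ have been found. Let $\Gamma$ be the orthogonal projection onto their orthogonal complement in $V_j$.

*Step 1: The bound from saturation.* Let $\psi_1,\dots,\psi_i$ be orthonormal in $V_j$. If $h(\psi_l)=\lambda_l$ for all $l<i$, then $h(\psi_i)\le\lambda_i$ by lexicographic maximality. Hence, by (N4), in all cases
$$h(\psi_i)\le\lambda_i+C\Big(\sum_{l<i}|h(\psi_l)-\lambda_l|\Big)^\kappa.$$
Taking $\psi_l=\phi_l$ for $l<i$ gives
$$\max_{x\in K_j}\|\Gamma x\|=\max\{h(\psi):\ \|\psi\|=1,\ \Gamma\psi=\psi\}\lesssim\lambda_i. \tag{11}$$

Choose a corner word $c$ of length $j$ with $\langle\theta_i,\mu^c_j\rangle=\lambda_i$, and write $\mu_s=\mu^c_s$ for $s\le j$. The bound (11) holds without error when the $\phi_l$ are replaced by the $\theta_l$. So the component of $\mu_j$ orthogonal to $\theta_1,\dots,\theta_{i-1}$ has length at most $\lambda_i$, and it must equal $\lambda_i\theta_i$. Thus, for some constants $\alpha_l$,
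$$\mu_j=\sum_{l<i}\alpha_l\theta_l+\lambda_i\theta_i. \tag{12}$$

*Step 2: Test 2 for the words $c$ and $-c$.* For $s\le j$ put
$$\Delta_s=\tfrac12(M^c_s-M^{-c}_s),\qquad\bar M_s=\tfrac12(M^c_s+M^{-c}_s).$$
In this step all variables are $\mathcal G_j$-measurable. Vectors without a time subscript are stacked over $s=1,\dots,j$, and densities are taken on $\mathcal G_j$.

The variables tested in (8) for $\pm c$ are $\Lambda^\pm=\exp(\mp\langle\mu,Z\rangle+\frac12\|\mu\|^2)$. Also,
$$D(M^{\pm c})=D(\bar M)\exp\big(\pm\langle\Delta,R-\bar M\rangle-\tfrac12\|\Delta\|^2\big).$$
Consequently
$$\tfrac12\big(D(M^c)\Lambda^++D(M^{-c})\Lambda^-\big)=D(\bar M)\,Y,\qquad Y=e^{X_1/2}\cosh X_2, \tag{13}$$
where
$$X_1=\|\mu\|^2-\|\Delta\|^2,\qquad X_2=\langle\Delta,R-\bar M\rangle-\langle\mu,Z\rangle.$$
Let $\mathcal E$ be the event that both $\Lambda^\pm$ are at most $\delta^{-1}$. By (8), $P^{\pm c}(\Lambda^\pm>\delta^{-1})\le3\delta$, so $\mathbf 1_{\mathcal E}\approx1$ by (N1). By (8) and (13),
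$$E_{\bar M}[Y\mathbf 1_{\mathcal E}]\le1+2\delta. \tag{14}$$

Most terms of $X_1$ and $X_2$ cancel. For $s<j$, (9) gives
$$\Delta_s\approx O_s\mu_s,\qquad\bar M_s\approx0,\qquad\langle\mu_s,Z_s\rangle\approx\langle O_s\mu_s,R_s\rangle.$$
For $l<i$, (10) gives
$$\langle\phi_l,\Delta_j\rangle\approx\alpha_l,\qquad\langle\phi_l,\bar M_j\rangle\approx0,\qquad\langle\theta_l,Z_j\rangle\approx\langle\phi_l,R_j\rangle.$$
With (12), this leaves
$$X_1\approx\lambda_i^2-\|\Gamma\Delta_j\|^2,\qquad X_2\approx\langle\Gamma\Delta_j,R_j-\Gamma\bar M_j\rangle-\lambda_i\langle\theta_i,Z_j\rangle. \tag{15}$$
Apply (11) to $M^{\pm c}_j\in K_j$ and use the parallelogram law:
$$\|\Gamma\Delta_j\|^2+\|\Gamma\bar M_j\|^2\lesssim\lambda_i^2. \tag{16}$$

Hence $X_1\gtrsim0$ and $Y\mathbf 1_{\mathcal E}\gtrsim1$. By (14) and (N3), $Y\approx1$. Since $\cosh x\ge1+x^2/2$, it follows that $X_1\approx0$ and $X_2\approx0$. Now (15) and (16) give
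$$\|\Gamma\Delta_j\|\approx\lambda_i,\qquad\Gamma\bar M_j\approx0,\qquad\langle\Gamma\Delta_j,R_j\rangle\approx\lambda_i\langle\theta_i,Z_j\rangle.$$
Let $\phi_i=\Gamma\Delta_j/\|\Gamma\Delta_j\|$. If $\Gamma\Delta_j=0$, take any measurably chosen unit vector in the range of $\Gamma$. The second relation of (10) follows. Since $\Delta_j\in K_j$, we have $h(\phi_i)\ge\|\Gamma\Delta_j\|$, and with (11) this gives the first relation.

*Step 3: Test 1 for all words.* Let $c$ now be an arbitrary word, and put
$$\beta^c=\langle\phi_i,M^c_j\rangle-\langle\theta_i,\mu^c_j\rangle.$$
This variable is bounded and $\mathcal G_{j-1}$-measurable. By Step 2,
$$\langle\theta_i,\hat W^c_j\rangle\approx\langle\phi_i,W^c_j\rangle+\beta^c.$$
Under $P^c$, the first term on the right is standard normal and independent of $\mathcal G_{j-1}$. So (N2) gives
$$E^c\big[\langle\theta_i,\hat W^c_j\rangle^2\wedge\delta^{-1}\big]\ge1+E^c[(\beta^c)^2]-C\delta^\kappa.$$
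By (7), $\sum_c\pi(c)E^c[(\beta^c)^2]\le C\delta^\kappa$. Every $\pi(c)$ is positive, so $\beta^c\approx0$ for every $c$. This is the third relation of (10). ∎

### E. Saturation forces a symmetry

The next lemma is deterministic. It uses the fact that, after any past, the actuators must be able to follow every continuation by corners.

**Lemma 2.** *Suppose that a table and orthogonal matrices $O_1,\dots,O_L$ satisfy $M^c_j=O_j\mu^c_j$ for all $j$ and $c$. Then there is a symmetry $(S',O')$ such that, for $0\le i\le N$ and all $c$,*
$$a^c_{i_0+i}=S'_iu^c_{i_0+i},\qquad O_{i_0+i}\Pi=O'_i\Pi. \tag{17}$$

*Proof.* Fix $c$ and $0\le k\le j\le L$, and put
$$v_k=\sum_{l=k+1}^j\big(O_jF_lu^c_{j-l}-F_la^c_{j-l}\big).$$
Replacing the letters $c_{j-k},\dots,c_{j-1}$ by arbitrary corners does not change $v_k$. Apply the hypothesis to all the resulting words and take the convex hull. This gives
$$O_jK_k+v_k\subset K_k.$$
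Let $x$ be a point of $K_k$ of largest norm. Both points $\pm O_jx+v_k$ lie in $K_k$, and the average of their squared norms is $\|x\|^2+\|v_k\|^2$. Hence $v_k=0$. Subtracting consecutive values of $k$, we obtain
$$F_ka^c_i=O_{i+k}F_ku^c_i\qquad\text{for all }c\text{ and }i+k\le L. \tag{18}$$

Let $\mathcal F$ be the matrix obtained by stacking $F_1,\dots,F_n$. By (3) it has a left inverse $\mathcal F^+$. For $i\le L-n$ put
$$S_i=\mathcal F^+\operatorname{diag}(O_{i+1},\dots,O_{i+n})\,\mathcal F.$$
By (18), $a^c_i=S_iu^c_i$ for every $c$. As $c$ varies, $u^c_i$ takes every corner as a value, and the corners span $\mathbb R^m$. Therefore $S_iU\subset U$, and $F_kS_i=O_{i+k}F_k$ whenever $i+k\le L$.

In particular, $\|\mathcal FS_ix\|=\|\mathcal Fx\|$ for all $x$, so $|\det S_i|=1$. Comparing volumes gives $S_iU=U$, so $S_i$ is a signed permutation. Thus $(S_{i_0+i},O_{i_0+i})_{|i|\le\rho}$ is a partial symmetry of radius $\rho$. The choice of $\rho$ gives (17). ∎

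Rare but very large lies must also be controlled. For this purpose define
$$\Psi[t]=4m(N+1)+2\sum_{i=0}^N\big(\|\Pi w[t+i]\|^2+\|\Pi\hat w[t+i]\|^2\big)-d_N[t]. \tag{19}$$
By (6), $\Psi[t]\ge0$. In a window strategy, define $d^c$ and $\Psi^c$ by the formulas (6) and (19) at position $i_0$, with $(a^c,u^c,W^c,\hat W^c)$ in place of $(a,u,w,\hat w)$.

**Lemma 3.** *For every $\delta$-passing window strategy and every word $c$,*
$$E^c[\Psi^c\wedge\delta^{-1}]\ge4(N+1)(m+\dim V)-C\delta^\kappa.$$

*Proof.* The pairs consisting of a table and an $L$-tuple of orthogonal matrices form a compact semialgebraic set. On this set let $f_1=\sum_{c,j}\|M^c_j-O_j\mu^c_j\|^2$. Let $f_2$ be the sum of the squared errors in (17), minimized over the finitely many cores of symmetries. By Lemma 2 and (N4), $f_2\le Cf_1^\kappa$.

For the matrices of Lemma 1 we have $f_1\approx0$, and so $f_2\approx0$. For $j\ge n$, (9) also gives $O_j\Pi\hat W^c_j\approx\Pi W^c_j$. Since $i_0\ge n$, these two facts imply $d^c\approx0$ and
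$$\Psi^c\approx4m(N+1)+4\sum_{i=0}^N\|\Pi W^c_{i_0+i}\|^2.$$
Now apply (N2) under $P^c$. ∎

### F. From windows to time averages

Let $\mathcal A(T,\delta)$ be the event that $\lambda_{\max}(\Sigma_T)\le1+\delta$ and that $B_T(c)\le1+\delta$ for all corner words of length at most $L$.

**Lemma 4.** *For every nominal policy, every $L$-admissible attack, every $T\ge1$ and every $\delta\in(0,1)$,*
$$\Pr\Big(\mathcal A(T,\delta)\ \text{ and }\ \frac1T\sum_{t<T}d_N[t]>C\delta^\kappa\Big)\le Ce^{-\delta^4T/C}.$$

*Proof.* We may assume $\delta T\ge1$, since otherwise the bound is trivial for large $C$.

Let $\zeta_\tau=(\tau,\omega,w^\tau,e^{\tau-1})$. This history determines $y^\tau$, $z^\tau$, $u^{\tau-1}$ and $a^{\tau-1}$. For $1\le j\le L$ put
$$R_j=r[\tau+j]-\sum_{k>j}F_ka[\tau+j-k],\qquad Z_j=(H^{-1}z)[\tau+j]-\sum_{k>j}F_ku[\tau+j-k].$$
The subtracted sums are functions of $\zeta_\tau$. Hence $y^{\tau+j}$ is a function of $(\zeta_\tau,R_1,\dots,R_j)$. By (2), reports up to time $\tau+L$ use no command later than $u[\tau-1]$. So $Z_j$ is also a function of $(\zeta_\tau,R_1,\dots,R_j)$.

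For each word $c$, substitute $c_i$ for $e[\tau+i]$ in (4) and (2). This defines $u^c_i$ and $a^c_i$ recursively as functions of $(\zeta_\tau,R_1,\dots,R_i,c_0,\dots,c_i)$. For each value of $\zeta_\tau$, these functions form a window strategy.

The actual word $(e[\tau],\dots,e[\tau+L-1])$ has law $\pi$ and is independent of $\zeta_\tau$ and of the noise. Given $\zeta_\tau$ and given that this word is $c$, we have $R_j=M^c_j+w[\tau+j]$. So the actual window has conditional law $P^c$, with $w[\tau+j]=W^c_j$ and $\hat w[\tau+j]=\hat W^c_j$.

Consider the following finitely many sequences $X_\tau$:

- $\langle\theta_{j,i},\hat w[\tau+j]\rangle^2\wedge\delta^{-1}$, for each $j$ and $i$;
- the summands of $T\,B_T(c)$, with $\Lambda^c$ replaced by $\Lambda^c\wedge\delta^{-1}$;
- $\Psi[\tau+i_0]\wedge\delta^{-1}$.

Each $X_\tau$ lies in $[0,C/\delta]$ and is a function of $\zeta_{\tau+L}$. Along each residue class of $\tau$ modulo $L$, the variables $X_\tau-E[X_\tau\mid\zeta_\tau]$ are therefore martingale differences. By the Azuma–Hoeffding inequality, outside an event of probability $Ce^{-\delta^4T/C}$, all these sequences satisfy
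$$\Big|\frac1T\sum_{\tau<T}\big(X_\tau-E[X_\tau\mid\zeta_\tau]\big)\Big|\le\delta. \tag{20}$$
By the chi-squared tail bound, outside an event of probability $e^{-\delta^2T/8}$,
$$\sum_{t<T+L}\|\Pi w[t]\|^2\le(1+\delta)(T+L)\dim V. \tag{21}$$

Fix an outcome in $\mathcal A(T,\delta)$ for which (20) and (21) hold. Form a new window strategy by drawing one of the realized histories $\zeta_0,\dots,\zeta_{T-1}$ uniformly at random, and letting this draw generate $\mathcal G_0$. Expectations in this strategy, with the word drawn from $\pi$, are the averages $\frac1T\sum_{\tau<T}E[X_\tau\mid\zeta_\tau]$.

Truncation only decreases the test statistics. So $\mathcal A(T,\delta)$ and (20) show that the new strategy is $\delta$-passing. Lemma 3 and (20) then give
$$\sum_{\tau<T}\Psi[\tau+i_0]\ge\big(4(N+1)(m+\dim V)-C\delta^\kappa\big)T.$$
On $\mathcal A(T,\delta)$ we also have $\sum_{t<T+L}\|\Pi\hat w[t]\|^2\le(1+\delta)T\dim V$. Sum (19) over $t<T+i_0$, using this bound, (21) and $\delta T\ge1$:
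$$\sum_{t<T+i_0}\big(d_N[t]+\Psi[t]\big)\le\big(4(N+1)(m+\dim V)+C\delta\big)T.$$
Both $d_N$ and $\Psi$ are nonnegative. Subtracting the last two displays gives $\sum_{t<T}d_N[t]\le C\delta^\kappa T$. ∎

*Proof of Theorem 2.* Fix a rational $\delta\in(0,1)$. If both tests are passed, then $\mathcal A(T,\delta)$ holds for all large $T$. By Lemma 4 and the Borel–Cantelli lemma, the additive distortion power is almost surely at most $C\delta^\kappa$ on this event. Let $\delta\to0$. ∎

**Remark.** The proof uses only the words $\pm c$ chosen in Step 1 of Lemma 1. Test 2 may therefore be restricted to at most $2pL$ words.

## VI. Active Defense without Trusted Devices: Securable Plants and Their Performance

**Theorem 3.** *A plant satisfying A1–A3 is securable if and only if it is rigid. A rigid plant is secured, for every $\varepsilon\in(0,1)$, by the controller (4) and Tests 1 and 2, with the $L$ that Theorem 2 gives for $N=1$.*

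*Proof.* The constant sequence $(I,2\Pi-I)$ is always a symmetry. So a rigid plant has $\Pi=I$ and $d_1=d^\pm$, and Theorem 2 applies.

Suppose now that the plant is not rigid. The symmetries form a compact group under termwise multiplication. The time shift is a continuous automorphism of this group, so it preserves the Haar probability measure. For independent $\mathcal N(0,I)$ vectors $\xi,\xi'$, let
$$\varphi(O,O')=E\min_{\sigma=\pm1}\big(\|(O-\sigma I)\xi\|^2+\|(O'-\sigma I)\xi'\|^2\big).$$
This function is continuous, and it vanishes only when $O=O'=\pm I$.

A symmetry with $O_t\equiv\sigma I$ has $S_t\equiv\sigma I$, by A3. Hence $\varphi(O_0,O_1)$ does not vanish identically on the group, and its Haar mean $\eta$ is positive. By shift invariance and the reverse Fatou lemma, some symmetry satisfies
$$\limsup_T\frac1T\sum_{t<T}\varphi(O_t,O_{t+1})\ge\eta.$$
Use this symmetry in the attack of Theorem 1, which is $L$-admissible for every $L$. Whatever the controller,
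$$d^\pm[t]\ge\min_{\sigma=\pm1}\sum_{i=0}^1\|(O_{t+i}-\sigma I)w[t+i]\|^2.$$
The right side is a one-dependent sequence with means $\varphi(O_t,O_{t+1})$ and bounded variances. By the strong law, $\limsup_T\frac1T\sum_{t<T}d^\pm[t]\ge\eta$ almost surely. Yet by Theorem 1, the attack almost surely passes every test that honest devices almost surely pass. ∎

We next translate the guarantee into one about the physical signals. A sequence $x$ has *zero power* if $\frac1T\sum_{t<T}\|x[t]\|^2\to0$.

**Theorem 4.** *Let the plant satisfy A1–A3 and be rigid. Use the defense of Theorem 3, and let the attack be $L$-admissible. Almost surely on the event that the tests are passed:*

*(i) There are signs $s[t]$, changing only on a set of times of density zero, such that $u-sa$, $\hat w-sw$ and $z-sy$ have zero power.*

*(ii) For every quadratic form $Q$,*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\big(Q(y[t],a[t])-Q(z[t],u[t])\big)=0.$$

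*Furthermore, let $Q$ be positive semidefinite. Suppose that a deterministic policy $g^0$ has long-run average cost at most $J$ almost surely when the devices are honest and there is no watermark. Then there are a nominal policy and a third test, almost surely passed by honest devices, such that almost surely on the event that all three tests are passed,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}Q(y[t],a[t])\le\big(\sqrt J+C_Q\sqrt\varepsilon\big)^2. \tag{22}$$
*The constant $C_Q$ depends only on $G$ and $Q$.*

*Proof.* Let $s[t]$ attain the minimum in $d^\pm[t]$. By Theorem 3, $u-sa$ and $\hat w-sw$ have zero power.

If $s[t]\ne s[t+1]$, the parallelogram law gives $2\|w[t+1]\|^2\le d^\pm[t]+d^\pm[t+1]$. Hence, for every $\eta>0$,
$$\mathbf 1\{s[t]\ne s[t+1]\}\le\mathbf 1\{\|w[t+1]\|\le\eta\}+\frac{d^\pm[t]+d^\pm[t+1]}{2\eta^2}.$$
Averaging over $t$ and letting $\eta\to0$ shows that the sign changes have density zero.

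Next,
$$z[t]-s[t]y[t]=\sum_kG_k\big(u[t-k]-s[t]a[t-k]\big)+\sum_kH_k\big(\hat w[t-k]-s[t]w[t-k]\big).$$
Fix $k$. The times at which $s[t]\ne s[t-k]$ have density zero, $a$ is bounded, and $w$ has bounded empirical fourth moments. By Cauchy–Schwarz, each bracket therefore has zero power. The root mean squares of the brackets over $[0,T)$ are bounded uniformly in $k$ and $T$. So A1 and Minkowski's inequality show that $z-sy$ has zero power. This proves (i).

Part (ii) follows from (i), because $Q(sy,sa)=Q(y,a)$ and all the signals have bounded power.

For (22), run $g^0$ on the signal $z-G(u-u^g)$. With honest devices this signal equals $y^0:=Gu^g+Hw$, so $(y^0,u^g)$ is exactly the loop without a watermark. The pair $(z,u)$ differs from it by $(G(u-u^g),\,u-u^g)$, and $u-u^g$ has power at most $4m\varepsilon$. By Minkowski's inequality, the reported average cost obeys the bound in (22). Let the third test check this bound on the reported cost, and apply (ii). ∎

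**Remark.** The sign is a reflection about the middle of the actuator range. It is harmless for regulation about that point. It matters for an off-center set point, and by Theorem 1 the controller cannot resolve it without some outside information.

Rigidity is often easy to check.

**Theorem 5.** *Assume A1–A3.*

*(i) A SISO plant is rigid if and only if $\gcd\{k-k':F_kF_{k'}\ne0\}=1$.*

*(ii) A MIMO plant is rigid if $V=\mathbb R^p$, the columns of $F_1$ have distinct lengths, no two of these columns are orthogonal, and $F_1^\top F_2\ne0$.*

*(iii) Fix $m$, $p$ and a state dimension of at least $\max(m,p)$. For Lebesgue-almost every triple $(\bar A,\bar B,\bar C)$ with $\bar A$ stable, the response $F_k=\bar C\bar A^{k-1}\bar B$ satisfies A3 and is rigid.*

*Proof.* (i) Here (5) says that the signs satisfy $O_{t+k}=S_t$ whenever $F_k\ne0$. So symmetries correspond to sign sequences $S$ that have every difference $k-k'$ as a period. All such sequences are constant exactly when the gcd is one.

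(ii) By (5), $S_t^\top F_1^\top F_1S_t=F_1^\top F_1$. The distinct diagonal entries force $S_t$ to be diagonal. The nonzero off-diagonal entries then force $S_t=\sigma_tI$. Also,
$$F_1^\top F_2=(O_{t+1}F_1)^\top(O_{t+1}F_2)=\sigma_t\sigma_{t-1}F_1^\top F_2,$$
so $\sigma_t$ is a constant $\sigma$. Since $V=\mathbb R^p$, (5) gives $O_t=\sigma I$.

(iii) Each condition in (ii), and A3, fails only on an algebraic set. It is therefore enough to show that each can hold. For the conditions on $F_1$ and $F_2$, let the columns of $\bar C\bar B$ be distinct positive multiples of one nonzero vector, and let $\bar A=I/2$. For $V=\mathbb R^p$, take $(\bar A,\bar B)$ controllable and $\bar C$ of full row rank. For A3, take $(\bar A,\bar C)$ observable and $\bar B$ of full column rank. ∎

Thus, generically, one untrusted sensor suffices to check many untrusted actuators, and one untrusted actuator suffices to check many untrusted sensors.

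**Example 1.** Consider the perfectly observed plant $y[t+1]=\alpha y[t]+\beta a[t]+\sigma w[t+1]$, with $0<|\alpha|<1$, $\beta\ne0$ and $\sigma>0$. Here $F=(\beta/\sigma)q^{-1}$, which is not rigid.

The resulting attack does real damage. Let the devices use i.i.d. fair signs $S_t=O_{t+1}=\xi_t$. Then
$$y[t+1]=\alpha y[t]+\xi_t(\beta u[t]+\sigma\hat w[t+1]),$$
and $(u,\hat w)$ is independent of $\xi$ by the proof of Theorem 1. Therefore
$$Ey^2[t+1]=\alpha^2Ey^2[t]+\beta^2Eu^2[t]+\sigma^2.$$
No controller does better than zero input, and none can notice the attack.

**Example 2.** Suppose that the state of the same plant is measured in white Gaussian noise of variance $\sigma_n^2>0$. Let $\sigma_\nu^2$ be the steady-state innovation variance. The innovations form gives
$$F=\frac{(\beta/\sigma_\nu)\,q^{-1}}{1-(\alpha\sigma_n^2/\sigma_\nu^2)\,q^{-1}}.$$
Now $F_1F_2\ne0$, so the plant is rigid. The ARX plant simulated in [1] has $F=q^{-1}+0.5q^{-2}$ and is rigid too. For any SISO plant with $F_1F_2\ne0$ and $N=1$, Section V-A allows $n=1$ and $\rho=2$, so $L=6$ suffices.

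## VII. Statistical Tests over a Finite Horizon

For a horizon $T$ and a tolerance $\delta$, let the controller raise an alarm unless $\mathcal A(T,\delta)$ holds.

We can also relax the restriction on communication. An attack has *$b$ bits of advice* if the maps in (2) take one further argument with at most $2^b$ possible values. This argument may depend on everything, including future noise and future letters. In particular, it may be the transcript of an instantaneous side channel from the actuators to the sensors.

**Theorem 6.** *Assume A1–A3, fix $N$ and $\varepsilon$, and take $L$ from Theorem 2. There are $C,\kappa>0$, depending only on $F$, $N$ and $\varepsilon$, such that the following hold for every nominal policy, every $T\ge1$ and every $\delta\in(0,1)$.*

*(i) Honest devices cause an alarm with probability at most $C/(\delta^2T)$.*

*(ii) Under every $L$-admissible attack with $b$ bits of advice,*
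$$\Pr\Big(\text{no alarm and }\ \frac1T\sum_{t<T}d_N[t]>C\delta^\kappa\Big)\le C\,2^b\,e^{-\delta^4T/C}.$$

*Proof.* (i) With honest devices, $B_T(c)$ has mean $1$ and $\Sigma_T$ has mean $(1+L/T)I$. Their entries have variances at most $C/T$, since the summands are stationary, finitely dependent and square integrable. If $\delta T\ge2L$, the claim follows from Chebyshev's inequality. Otherwise it is trivial for large $C$.

(ii) Fixing the value of the advice gives an $L$-admissible attack without advice. Run all these attacks with the same $\omega$, noise and letters. On every outcome, the actual run coincides with one of these at most $2^b$ runs. Apply Lemma 4 and the union bound. ∎

Take $\delta=T^{-1/5}$ and $b=0$. The false alarm probability is then $O(T^{-3/5})$. The probability that distortion energy above $CT^{1-\kappa/5}$ goes undetected is at most $C\exp(-T^{1/5}/C)$.

If the devices use $o(T)$ bits of advice during the first $T$ steps, then the bound in (ii) is summable in $T$ for each fixed $\delta$. The guarantees of Theorems 2–4 therefore hold against such attacks as well.

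## VIII. Conclusion

For an exactly known, stable, linear Gaussian plant with saturating, nonredundant inputs, dynamic watermarking does not need a trusted field device. It needs an honest controller, a delay before the sensors can be told the commands, and a whitened impulse response with no symmetry beyond the overall sign. Given the first two, the third is necessary and sufficient for zero distortion power up to that sign.

The result has limits. The watermark has small power but full amplitude. The exponent $\kappa$ is not explicit, and we make no claim that the finite-time constants are small or that the rate is optimal. Sharp rates, uncertain models, and non-Gaussian or nonlinear plants are not treated here. The last two are of particular interest, since an asymmetry in the noise or the dynamics might remove even the sign.

## Addendum

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $\langle\cdot,\cdot\rangle$ is the inner product. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. Square brackets index time in the running system, and subscripts on window variables index position in the window. A signed permutation matrix has one entry $\pm1$ in each row and column, and zeros elsewhere.
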